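# The Cost of Learning Log-Smooth Conjugation-Invariant Densities on $SU(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant manifold flows can represent every smooth positive conjugation-invariant density on $SU(n)$. We ask how much this symmetry can save as $n$ grows. Consider invariant densities whose logarithm has Hessian at most $L$ in operator norm, where $C_0n\le L\le n^2$ for an absolute constant $C_0$. At any fixed total variation accuracy $\varepsilon\le 1/10$, we prove that three worst-case costs are all $\exp(\Theta(\sqrt L))$: the number of density queries, the number of samples, and the number of bits in the model. The lower bounds hold for every architecture and training procedure. The upper bounds are attained by procedures that output equivariant flows, with unrestricted computation. When $L$ is a large constant multiple of $n$, the cost is $\exp(\Theta(\sqrt n))$, although the space of conjugacy classes has dimension $n-1$. Without the symmetry it is $\exp(\Omega(n^2))$.

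## 1 Introduction

Flow-based samplers for lattice gauge theory are built from models of conjugation-invariant densities on $SU(n)$ [3]. Katsman et al. [10] obtain such models by flowing Haar measure along the gradient of a learned invariant potential. They give a universality theorem and describe two training paradigms, one using an unnormalized density and one using samples. They test the method on $SU(2)$ and $SU(3)$, and note that the implementation extends to larger $n$.

Universality leaves open what that extension costs. The usual account of the benefit of symmetry replaces the dimension of the manifold by that of the quotient [17]. Here it suggests that a cost exponential in $n^2$ should become exponential in $n$.

To test this prediction we need a smoothness scale. Write the target as $e^{-V}$ times Haar measure, and let $L$ bound the Hessian of $V$ in the Hilbert–Schmidt metric. The scale $L\asymp n$ is natural for two reasons. The one-plaquette Wilson action at 't Hooft coupling $\lambda$ is $-(2n/\lambda)\operatorname{Re}\operatorname{tr}U$, which has $L=2n/\lambda$. Also, for $L\le n/2$ the law of the ordered eigenvalues is log-concave, so it cannot have separated modes.

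At this scale the prediction is too pessimistic. Eigenvalue repulsion leaves only $O(\sqrt L)$ directions in which the potential can overcome the convexity of Haar measure. A potential can use that many directions by pulling about $\sqrt L$ eigenvalues away from the others. Our contributions are the following.

- **A lower bound for all models.** For $C_0n\le L\le n^2$, learning invariant targets to total variation error $1/10$ takes $\exp(\Omega(\sqrt L))$ queries, samples or bits in the worst case.
- **A matching upper bound.** In the same range and at fixed accuracy, $\exp(O(\sqrt L))$ of each resource suffices to produce an equivariant manifold flow, if computation is not counted. No logarithm is lost in the exponent.
- **A separation.** In the same range, dropping invariance raises all three costs to $\exp(\Omega(n^2))$.

## 2 Related Work

**Equivariant Flows.** Köhler et al. [12] generate equivariant flows from invariant potentials in Euclidean space, and [10] treats Riemannian manifolds. Related constructions for gauge theory appear in [3, 8, 16]. Exact representation of invariant densities follows from an equivariant form of Moser's argument [1]. We study the cost of finding and storing such a representation.

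**Gains from Invariance.** Tahmasebi and Jegelka [17] prove estimation rates governed by the dimension and volume of the quotient. Their bounds concern a fixed manifold as the error tends to zero, with constants depending on the manifold. We fix the error and let the manifold grow.

**Non-Log-Concave Sampling.** Lee, Risteski and Ge [15] prove exponential query lower bounds by hiding a mode. He and Zhang [9] determine the query complexity $(LM/d\varepsilon)^{\Theta(d)}$ for $L$-log-smooth densities on $\mathbb R^d$ with second moment at most $M$, when $LM\ge d$. Theirs is the closest tight result, and its exponent is proportional to the dimension. We use the same hidden-mode reduction. Our task is to construct modes in the presence of repulsion and to show that their number is optimal.

**Convexifying Log-Gases.** Bourgade, Erdős and Yau [2] convexify a log-gas by adding quadratic terms in its slow modes, and we borrow this idea. They treat configurations near equilibrium for a fixed analytic one-cut potential of the form $\sum_jV(\lambda_j)$, where boundedly many modes suffice. We must treat all configurations and general symmetric potentials. Enumeration over a few non-convex directions also appears in [11], and rejection sampling from a queried envelope in [6].

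## 3 Background

Throughout, $c,C>0$ are absolute constants whose values may change, and $n\ge2$.

### 3.1 Log-Smooth Densities

Give $SU(n)$ the metric $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. Let $\mathcal P(n,L)$ consist of the probability densities $p\propto e^{-V}$, relative to Haar measure, with $V$ smooth and $\|\operatorname{Hess}V\|_{\rm op}\le L$ everywhere. Let $\mathcal P^{\rm inv}(n,L)$ be the subclass in which $V$ is a class function, that is, invariant under conjugation.

### 3.2 Eigenvalue Coordinates

For $\theta\in\mathbb R^n$, define the gaps $g_j=\theta_{j+1}-\theta_j$ for $j<n$, and $g_n=\theta_1+2\pi-\theta_n$. Put
$$E=\Big\{\theta:\sum_j\theta_j=0\Big\},\qquad A=\{\theta\in E:\ g_j(\theta)\ge0\text{ for all }j\}.$$
Each conjugacy class contains $e^{i\operatorname{diag}\theta}$ for exactly one $\theta\in A$. Coordinates of points of $A$ lie in $[-2\pi,2\pi]$.

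Let $\Gamma$ be the group generated by coordinate permutations and translations by $2\pi\mathbb Z^n\cap E$. The formula $v(\theta)=V(e^{i\operatorname{diag}\theta})$ identifies smooth class functions with smooth $\Gamma$-invariant functions on $E$. It preserves the Hessian bound (Appendix B).

By Weyl's integration formula [5], the eigenvalue law of $p$ is
$$\nu\propto e^{-v-W}\mathbf 1_A,\qquad W(\theta)=-\sum_{j<k}\log|e^{i\theta_j}-e^{i\theta_k}|^2 .$$
Conjugating by an independent Haar matrix recovers $p$ from $\nu$. The correspondence therefore preserves total variation distance. In the interior of $A$,
$$\nabla^2W[u,u]=\sum_{j<k}\frac{(u_j-u_k)^2}{2\sin^2((\theta_j-\theta_k)/2)}.\tag{1}$$
In particular $\nabla^2W\succeq (n/2)I$ on $E$.

### 3.3 Three Measures of Cost

Fix a class of targets and an accuracy $\varepsilon$. A learner may be randomized and adaptive. It *succeeds* if, for every target $p$ in the class, it outputs a probability measure $\hat p$ with $\mathbb E\,\mathrm{TV}(\hat p,p)\le\varepsilon$.

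**Queries.** $\mathsf Q_\varepsilon$ is the least number of evaluations of $(V,\nabla V)$ with which a learner succeeds.

**Samples.** $\mathsf S_\varepsilon$ is the least number of independent samples from $p$ with which a learner succeeds.

**Bits.** $\mathsf B_\varepsilon$ is the base-two logarithm of the least size of a set of probability measures that comes within $\varepsilon$ of every target. A fixed architecture that approximates the whole class needs at least this many bits of weights.

The first two costs correspond to the two training paradigms of [10].

## 4 Invariant Densities under Eigenvalue Repulsion

We establish three implications.

1. **Repulsion $\Rightarrow$ few nearly convex cells (Theorem 1).** The cells do not depend on the target.
2. **Few cells $\Rightarrow$ an exact sampler and a small net (Theorem 2).** This gives the upper bounds.
3. **Isolated eigenvalues $\Rightarrow$ many hidden modes (Theorem 3).** This gives the lower bounds.

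Appendix A contains the proofs.

### 4.1 Convexification on Cells

The directions in which $W$ is least convex vary with the configuration. We control them with a partition adapted to the local density of eigenvalues.

**Theorem 1.** *Let $\kappa\ge n$. Up to a null set, $A$ is a disjoint union of at most $e^{C\sqrt\kappa}$ open convex cells. Each cell $P$ has a convex quadratic function $q$ such that, on $P$,*
$$\nabla^2W+\nabla^2q\succeq\kappa I,\qquad 0\le q\le5\sqrt\kappa,\qquad|\nabla q|^2\le2\kappa q .$$

### 4.2 Sampling and Covering

Take $\kappa=10L$. On each cell, the target becomes strongly log-concave after a reweighting bounded by $e^{O(\sqrt L)}$. Repulsion also confines the reweighted measure to a radius of order $L^{-1/4}$. At that radius the linearization of $v$ has error $O(\sqrt L)$.

**Theorem 2.** *Let $L\ge n$ and $0<\varepsilon\le1/10$.*

*(a) An algorithm draws an exact sample from any $p\in\mathcal P^{\rm inv}(n,L)$ using at most $e^{C\sqrt L}$ queries in expectation.*

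*(b) $\mathcal P^{\rm inv}(n,L)$ contains an $\varepsilon$-net $\mathcal N$ in total variation with $\log|\mathcal N|\le e^{C\sqrt L/\varepsilon^2}$.*

### 4.3 Hidden Modes

For the converse, we confine most eigenvalues to an arc and space $m\asymp\sqrt L$ others evenly on a second arc. Giving every second one of these a choice of two positions produces exponentially many well-separated configurations. Each has probability at least $e^{-O(m)}$, so a small perturbation can make it dominant.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for $C_0n\le L\le n^2$. There are smooth class functions $V_0,\psi_1,\dots,\psi_N$, with $N\ge e^{c\sqrt L}$, whose Hessians have norm at most $L/2$. The $\psi_s$ are nonnegative and have pairwise disjoint supports. The probability density $p_0\propto e^{-V_0}$ satisfies*
$$\int(e^{\psi_s}-1)\,p_0=99\qquad\text{for every }s.$$

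Thus the potential $V_0-\psi_s$ places at least 99% of its mass on the support of $\psi_s$, and it agrees with $V_0$ elsewhere.

## 5 The Cost of Learning with Equivariant Flows

### 5.1 Matching Bounds for Both Training Paradigms

**Theorem 4.** *There are absolute constants $c,C,C_0>0$ such that, for $C_0n\le L\le n^2$ and $0<\varepsilon\le1/10$, the class $\mathcal P^{\rm inv}(n,L)$ satisfies*
$$e^{c\sqrt L}\ \le\ \mathsf Q_\varepsilon,\ \mathsf S_\varepsilon,\ \mathsf B_\varepsilon\ \le\ e^{C\sqrt L/\varepsilon^2}.$$
*In the upper bounds, every model can be taken to be the image of Haar measure under the time-one gradient flow of a smooth time-dependent invariant potential.*

Hence no change of network, integrator or loss makes the method of [10] polynomial in $n$ on this class. On the other hand, restricting to flows of invariant potentials loses at most a constant factor in the exponent at fixed accuracy. The exponent reaches the order of the quotient dimension only when $L\asymp n^2$.

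### 5.2 The Cost without Invariance

**Theorem 5.** *For $C_0$ sufficiently large, $C_0n\le L\le n^2$ and $0<\varepsilon\le1/10$, the class $\mathcal P(n,L)$ satisfies $\mathsf Q_\varepsilon,\mathsf S_\varepsilon,\mathsf B_\varepsilon\ge e^{cn^2}$.*

This is the standard hidden-mode bound transferred to $SU(n)$, and we include it for comparison. At $L=C_0n$, invariance reduces the exponent from at least order $n^2$ to exactly order $\sqrt n$.

## 6 Conclusion

For $C_0n\le L\le n^2$ and fixed accuracy, we determined the worst-case cost of learning log-smooth invariant densities on $SU(n)$ up to a constant in the exponent. That exponent is the number of eigenvalues a potential can isolate and control individually.

**Further considerations.** Our upper bounds count information and do not bound running time or the width of a particular network. The dependence on $\varepsilon$ is not matched, and we do not locate the onset of hardness between $L=n/2$ and $L=C_0n$. The hard targets are general class functions, so we make no hardness claim for the specific trace potentials tested in [3, 10]. We treat a single copy of $SU(n)$ and leave full lattices open.

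# Appendix

## A Proof of Theorems

We use the following standard facts. In the first two, $\mu\propto e^{-F}$ is a probability measure on an open convex set, with $\nabla^2F\succeq\alpha I$ for some $\alpha>0$.

- **Brascamp–Lieb [4].** $\operatorname{Var}_\mu f\le\mathbb E_\mu\langle(\nabla^2F)^{-1}\nabla f,\nabla f\rangle$.
- **Concentration [14].** For $1$-Lipschitz $f$ and $s\ge0$, $\mu(f\ge\mathbb Ef+s)\le e^{-\alpha s^2/2}$. The same holds for normalized volume on a closed connected manifold with Ricci curvature at least $\alpha$.
- **Prékopa (see [4]).** Marginals of log-concave functions are log-concave.
- **Gilbert–Varshamov.** $\{0,1\}^K$ contains at least $e^{K/8}$ words at pairwise Hamming distance at least $K/4$.

Suppose a block $B$ of $b$ coordinates of $\theta$ lies in an interval of length $\ell$. Write $\bar u_B$ for the mean of $u$ over $B$. The pairs within $B$ contribute to (1) at least
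$$\frac2{\ell^2}\sum_{j<k\in B}(u_j-u_k)^2=\frac{2b}{\ell^2}\sum_{j\in B}(u_j-\bar u_B)^2.\tag{2}$$
Both the upper and lower bounds use the following consequence.

**Lemma 1.** *Let $\kappa>0$, and let $\mu\propto e^{-F}$ on an open convex subset of $A$, with $\nabla^2F\succeq\frac12(\nabla^2W+\kappa I)$. Let $\theta^*$ be its mean. Then*
$$\operatorname{Cov}\mu\preceq\frac2\kappa I,\qquad\mathbb E_\mu\, e^{\kappa|\theta-\theta^*|^2/16}\le2e^{3\sqrt\kappa}.$$

*Proof.* Divide $[-2\pi,2\pi]$ into $k$ equal intervals and group the coordinates of $\theta$ accordingly. The vectors with mean zero on every block form a subspace of codimension at most $k-1$ in $E$. They vanish on singleton blocks, so (2) gives $\nabla^2W[u,u]\ge k^2|u|^2/(4\pi^2)$ on this subspace. Hence the $k$th smallest eigenvalue of $\nabla^2W$ is at least $k^2/(4\pi^2)$, at every $\theta$.

Brascamp–Lieb now gives the covariance bound and
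$$\sigma^2:=\mathbb E|\theta-\theta^*|^2\le\sum_{k\ge1}\frac2{\kappa+k^2/(4\pi^2)}\le\frac{2\pi^2}{\sqrt\kappa}.$$
Let $Y=(|\theta-\theta^*|-\sigma)_+$. Concentration with $\alpha=\kappa/2$ gives $\mathbb Ee^{\kappa Y^2/8}\le2$. The claim follows from $|\theta-\theta^*|^2\le2\sigma^2+2Y^2$ and $\pi^2/4<3$. ∎

### A.1 Proof of Theorem 1

**1) The partition.** For an interval $J$, let $b_J$ be the number of coordinates of $\theta$ in $J$. Visit dyadic intervals, starting from $[-2\pi,2\pi]$. Declare $J$ a leaf if $b_J=0$ or $2b_J\ge\kappa|J|^2$. Otherwise visit both halves.

The *record* of $\theta$ lists the visited intervals and their counts. For each nonempty leaf $J$, it also specifies which of $b_J$ equal subintervals contains the mean $\bar\theta_J$ of the coordinates in $J$.

The root is always split, and an interior point of $A$ has coordinates of both signs. So no block mean is constant on $E$, and we may discard the null set where a coordinate or block mean is an endpoint. Since the coordinates are ordered, the counts determine which indices belong to each leaf. A record is therefore specified by strict linear inequalities. These define our cells.

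**2) Counting.** Let $j_*$ be the first level at which $\kappa|J|^2\le2$. Then $2^{j_*}<18\sqrt\kappa$, and every visited interval at that level is a leaf.

A visited interval at level $j$ has $b_J\le2\kappa|J|^2\le4^{j_*-j+1}$. For the root this follows from $n\le\kappa$, and otherwise it holds because the parent was split. Each dyadic interval at level $j$ thus has at most $(2+4^{j_*-j+1})^2$ possible entries in a record. The logarithm of the number of records is at most
$$\sum_{j=0}^{j_*}2^{j+1}\log(2+4^{j_*-j+1})\le C2^{j_*}\le C\sqrt\kappa .$$

**3) The correction.** Let $z_J$ be the midpoint of the recorded subinterval, and set
$$q(\theta)=\frac\kappa2\sum_{J\text{ nonempty leaf}}b_J(\bar\theta_J-z_J)^2 .$$
Each leaf contributes at most $\kappa|J|^2/(8b_J)\le1/4$. Hence $q\le2^{j_*}/4\le5\sqrt\kappa$. Differentiation gives $|\nabla q|^2\le2\kappa q$ and $\nabla^2q[u,u]=\kappa\sum_Jb_J\bar u_J^2$. By (2) and the stopping rule,
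$$\nabla^2W[u,u]\ge\kappa\sum_J\sum_{j:\,\theta_j\in J}(u_j-\bar u_J)^2 .$$
The two quadratic forms sum to at least $\kappa|u|^2$. ∎

### A.2 Proof of Theorem 2

**1) Reference measures.** Apply Theorem 1 with $\kappa=10L$, and fix a cell $P$. For $\xi\in E$, define
$$\mu_\xi\propto\mathbf 1_P\exp\Big(-W-q+\tfrac L2|\theta|^2-\langle\xi,\theta\rangle\Big).$$
Its potential has Hessian at least
$$\tfrac12\nabla^2W+\tfrac12(\nabla^2W+\nabla^2q)-LI\succeq\tfrac12(\nabla^2W+8LI).$$
Let $\theta^*(\xi)$ be its mean. Lemma 1 gives
$$\mathbb E_{\mu_\xi}e^{L|\theta-\theta^*(\xi)|^2/2}\le e^{C\sqrt L}.\tag{3}$$
The derivative of $\theta^*(\xi)$ is $-\operatorname{Cov}\mu_\xi$, so $\theta^*$ is $1/(4L)$-Lipschitz.

The map $\xi(z)=\nabla v(z)+Lz$ is $2L$-Lipschitz. Thus $z\mapsto\theta^*(\xi(z))$ maps $P$ to itself and contracts distances by $1/2$. Each iteration takes one query. Since $\operatorname{diam}A\le4\pi\sqrt n$, after $O(\log L)$ iterations we have $|z-\theta^*(\xi(z))|\le L^{-1/2}$. Fix this $z$, and write $\xi=\xi(z)$ and $\mu=\mu_\xi$. By (3),
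$$\mathbb E_\mu e^{L|\theta-z|^2/4}\le e^{C\sqrt L}.\tag{4}$$

**2) The sampler.** Put
$$v_z(\theta)=v(z)+\langle\nabla v(z),\theta-z\rangle-\tfrac L2|\theta-z|^2,\qquad h=v-v_z .$$
Then $0\le h\le L|\theta-z|^2$ and $|\nabla h|\le2L|\theta-z|$. By (4) and Jensen's inequality,
$$\mathbb E_\mu e^{q-h}\ge e^{-\mathbb E_\mu h}\ge e^{-C\sqrt L}.\tag{5}$$

On $P$, the known function $\exp(-v_z-W-q+5\sqrt\kappa)$ is proportional to $\mu$ and dominates $e^{-v-W}$. Constructing this envelope on all cells takes $e^{C\sqrt L}$ queries.

Draw from the normalized envelope and accept with probability $e^{q-h-5\sqrt\kappa}$. A trial takes one query, and by (5) it succeeds with probability at least $e^{-C\sqrt L}$. An accepted point has law $\nu$. Conjugating by a Haar matrix proves (a).

**3) A covering estimate.**

**Lemma 2.** *Let $\mu$ be a compactly supported log-concave probability density on $E$ with mean $\theta^*$. Let $t,D>0$, and put $K=\mathbb E_\mu e^{|\theta-\theta^*|^2/(2t)}$. Let $\mathcal F$ be a uniformly bounded, uniformly Lipschitz family of functions on $E$ with $\int f^2d\mu=1$ and $\int|\nabla f|^2d\mu\le D$. For $0<\delta<1$, the set $\{f^2\mu:f\in\mathcal F\}$ has a cover by $L^1$ balls of radius $\delta$ with log-cardinality at most $CK^2e^{CtD/\delta^2}\log(C/\delta)$.*

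*Proof.* Convolve $\mu$ with a narrow centered Gaussian to obtain a smooth positive log-concave density $\mu'$. As the width tends to zero, $\mu'\to\mu$ in total variation and the exponential moment converges. We may therefore assume that this moment is at most $2K$ and that, for all $f\in\mathcal F$,
$$\int|\nabla f|^2d\mu'\le2D,\qquad\|f^2\mu-f^2\mu'\|_1\le\delta/2 .$$
In particular $\|f\|\le2$, where $\|\cdot\|$ is the norm of $L^2(\mu')$.

Let $T_t$ be the semigroup generated by $\mathcal L=\Delta+\nabla\log\mu'\cdot\nabla$. For log-concave $\mu'$, Wang's Harnack inequality [18] states that bounded functions $g$ satisfy
$$(T_tg(x))^2\le T_t(g^2)(y)\,e^{|x-y|^2/(2t)} .$$
Move the exponential to the left, integrate against $\mu'(dy)$, and apply Jensen's inequality. With $\sigma^2=\mathbb E_{\mu'}|y-\theta^*|^2$, this gives
$$(T_tg(x))^2\le\|g\|^2\exp\frac{|x-\theta^*|^2+\sigma^2}{2t}.$$
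Jensen's inequality also gives $e^{\sigma^2/(2t)}\le2K$. Taking the supremum over $\|g\|\le1$ and integrating in $x$ shows $\|T_t\|_{\rm HS}^2\le4K^2$. Thus $-\mathcal L$ has discrete spectrum, with at most $4K^2e^{2t\Lambda}$ eigenvalues in $[0,\Lambda]$.

Take $\eta=\delta/16$ and $\Lambda=2D/\eta^2$. Each $f$ lies within $\eta$ of its projection onto the corresponding eigenspaces. The ball of radius $2$ in their span has an $\eta$-net of size at most $(1+4/\eta)^{\dim}$. Some net point $g$ therefore satisfies
$$\|f^2\mu'-g^2\mu'\|_1\le\|f-g\|\,\|f+g\|\le8\eta=\delta/2 .\qquad∎$$

**4) The net.** Let $\nu_P$ be $\nu$ conditioned on $P$. By (5),
$$\frac{d\nu_P}{d\mu}=\frac{e^{q-h}}{\mathbb E_\mu e^{q-h}}\le e^{C\sqrt L}.$$
So (4) also holds under $\nu_P$, with a larger constant. It follows that $\mathbb E_{\nu_P}|\theta-z|^2\le CL^{-1/2}$.

The function $v$ has a global maximum in $A$, where its gradient vanishes. Hence $|\xi|\le CL\sqrt n$. Fix a $1$-net of this ball, of size at most $(CLn)^n$, and choose $\xi'$ in it with $|\xi-\xi'|\le1$. For $f=(d\nu_P/d\mu_{\xi'})^{1/2}$,
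$$\int|\nabla f|^2d\mu_{\xi'}=\tfrac14\mathbb E_{\nu_P}|\nabla q-\nabla h+\xi'-\xi|^2\le CL^{3/2}.$$
On $P$, the gradient of $\log f$ is bounded in terms of $n$ and $L$, and $f$ takes the value $1$. These functions are therefore uniformly bounded and Lipschitz. Extend them to $E$ by nearest-point projection onto $\overline P$.

Apply Lemma 2 to each $\mu_{\xi'}$ with $t=1/L$, using (3). We obtain a cover of all possible $\nu_P$ with $L^1$ radius $\varepsilon/2$ and log-cardinality at most $e^{C\sqrt L/\varepsilon^2}$.

Do this for every cell, and approximate the probability vector $(\nu(P))_P$ within $\varepsilon/2$ in $\ell^1$. There are at most $e^{C\sqrt L}$ cells, so the resulting cover of the whole class has $L^1$ radius $\varepsilon$ and log-cardinality at most $e^{C\sqrt L/\varepsilon^2}$. Choose one target from each ball that contains one. Total variation is half the $L^1$ distance, so this proves (b). ∎

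### A.3 Proof of Theorem 3

We need invariant functions that behave like squared distances and have Hessian bounds independent of $n$. The regularization of Lasry and Lions [13] supplies them.

**Lemma 3.** *Let $Z\subset E$ be nonempty, closed and $\Gamma$-invariant. Let $d=\operatorname{dist}(\cdot,Z)$ and $0<\eta\le1/2$, and define*
$$R(\theta)=\sup_{z\in E}\Big[(1-\eta)d(z)^2-\tfrac{1-\eta}\eta|\theta-z|^2\Big].$$
*Then $(1-\eta)d^2\le R\le d^2$. The function $R$ is a uniform limit of smooth nonnegative $\Gamma$-invariant functions with Hessian norm at most $2/\eta$. If $Z=\Gamma a$ with $a\in A$, then*
$$R(\theta)\ge|\theta-a|^2-\eta^{-1}\operatorname{dist}\big(\theta,\ \eta a+(1-\eta)A\big)^2.\tag{6}$$

*Proof.* For every $a\in E$,
$$(1-\eta)|z-a|^2-\tfrac{1-\eta}\eta|\theta-z|^2=|\theta-a|^2-\eta^{-1}|\theta-\eta a-(1-\eta)z|^2.\tag{7}$$
Taking $a\in Z$ nearest to $\theta$ gives $R\le d^2$. Taking $z=\theta$ gives the lower bound. If $Z=\Gamma a$ and $a,z\in A$, then $d(z)=|z-a|$ by Lemma 5. Restricting the supremum to $A$ gives (6).

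The function $R+\frac{1-\eta}\eta|\theta|^2$ is a supremum of affine functions, so it is convex. By (7) with $a=0$,
$$R(\theta)-|\theta|^2=\sup_z\big[(1-\eta)(d(z)^2-|z|^2)-\eta^{-1}|\theta-(1-\eta)z|^2\big].$$
The bracket is jointly concave in $(\theta,z)$, so $R-|\theta|^2$ is concave. Convolution with a radial mollifier preserves these two bounds and $\Gamma$-invariance. The convolutions converge uniformly because $R$ is continuous and periodic. ∎

Let $C_1n\le\kappa\le n^2$, with $C_1$ a sufficiently large absolute constant. The constants $C$ below do not depend on $C_1$. Let $m$ be the largest even integer at most $\sqrt\kappa/4$. Then
$$16m^2\le\kappa\le64m^2,\qquad m\le n/4 .$$
We first work on $\hat A=A+\mathbb R(1,\dots,1)$. Write $\theta=(x,y)\in\mathbb R^{n-m}\times\mathbb R^m$, and set $y^\circ_k=3+k/m$.

**1) Confining the bulk.** Define the probability density
$$\rho(x)\propto\mathbf 1_{\hat A}(x,y^\circ)\,e^{-W(x,y^\circ)-\kappa|x|^2/2}.$$
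We claim that, for each $k$,
$$\mathbb E_\rho\sum_j\frac{\mathbf 1\{|x_j|>1\}}{\sin^2((y_k^\circ-x_j)/2)}\le n^{-2}.\tag{8}$$
Randomly permute the coordinates of $x$ and condition on all but one. The remaining coordinate $t$ ranges over $(4-2\pi,3+1/m)$. Its density is proportional to $e^{-\kappa t^2/2}\prod_\omega|e^{it}-\omega|^2$, where $\omega$ runs over the other $n-1$ eigenvalues.

The integral $\int_{-1/2}^{1/2}\log|e^{it}-\omega|\,dt$ is bounded below uniformly over $|\omega|=1$. By Jensen's inequality, the normalizing constant is at least $e^{-\kappa/8-Cn}$. The factor with $\omega=e^{iy_k^\circ}$ cancels the singularity in (8), so the unnormalized integral over $|t|>1$ is at most $2\pi4^{n-1}e^{-\kappa/2}$. The left side of (8) is thus at most $e^{Cn-3\kappa/8}$. This proves the claim for large $C_1$.

Let $\Omega$ be the set of ordered $x$ with $\max_j|x_j|\le1$. From (8),
$$\rho(\Omega^c)\le n^{-2},\qquad\mathbb E_\rho\sum_j\sin^{-2}\frac{y^\circ_k-x_j}2\le Cn.\tag{9}$$

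**2) Balancing the isolated eigenvalues.** We have $-\partial_{y_k}W(x,y^\circ)=Y_k+X_k(x)$, where
$$Y_k=\sum_{l\ne k}\cot\frac{k-l}{2m},\qquad X_k(x)=\sum_j\cot\frac{y^\circ_k-x_j}2 .$$
Define $\hat a=(0,a')$, with $a'_k=y^\circ_k-(Y_k+\mathbb E_\rho X_k)/\kappa$. Directly,
$$|Y_k|\le2m^2,\qquad0\le Y_{k+1}-Y_k=\cot\frac k{2m}+\cot\frac{m-k}{2m}\le4m .$$
By (9) and the identity $\cot\alpha-\cot\beta=\sin(\beta-\alpha)/(\sin\alpha\sin\beta)$,
$$\mathbb E_\rho X_k^2\le Cn^2,\qquad|\mathbb E_\rho(X_{k+1}-X_k)|\le Cn/m .$$
For large $C_1$ we obtain
$$|a'_k-y^\circ_k|\le\frac14,\qquad\frac1{2m}\le a'_{k+1}-a'_k\le\frac3{2m}.\tag{10}$$
In particular $\hat a\in\hat A$.

Put $F=W+\frac\kappa2|\theta-\hat a|^2$ and $\hat\mu\propto e^{-F}\mathbf 1_{\hat A}$. Let $\hat\mu_y$ be the marginal density of $y$. By Prékopa's theorem, $-\log\hat\mu_y-\frac\kappa2|y-a'|^2$ is convex.

The function $e^{-W}\mathbf 1_{\hat A}$ is $C^1$ with bounded gradient, since $e^{-W}$ vanishes to second order on the boundary. We may therefore differentiate the marginal under the integral. The vector
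$$\zeta(x):=\nabla_yF(x,y^\circ),\qquad\zeta_k=\mathbb E_\rho X_k-X_k,$$
has mean zero under $\rho$, so $y^\circ$ is the mode of $\hat\mu_y$. Thus $\hat\mu_y(y)\le\hat\mu_y(y^\circ)e^{-\kappa|y-y^\circ|^2/2}$. Integration gives
$$\hat\mu_y(y^\circ)\ge(\kappa/2\pi)^{m/2}\ge m^m.\tag{11}$$

**3) Many separated sets.** Let $x\in\Omega$ and $u\in[0,\frac1{2m}]^m$. Along the segment from $y^\circ$ to $y^\circ+u$,
$$\frac{|k-l|}{2m}\le|y_k-y_l|\le2,\qquad2\le y_k-x_j\le5.25 .$$
By (1) and the convergence of $\sum_l l^{-2}$, the Hessian of $F$ in $y$ is at most $C(m^2+n)+\kappa\le C\kappa$ there. Since $|u|^2\le1/m$,
$$F(x,y^\circ+u)-F(x,y^\circ)\le\langle\zeta(x),u\rangle+Cm .$$
Cauchy–Schwarz and (9) give $|\mathbb E_\rho\zeta_k\mathbf 1_\Omega|=|\mathbb E_\rho\zeta_k\mathbf 1_{\Omega^c}|\le C$. Jensen's inequality conditional on $\Omega$, together with (11), now yields
$$\int_\Omega\hat\mu(x,y^\circ+u)\,dx=\hat\mu_y(y^\circ)\,\mathbb E_\rho\big[\mathbf 1_\Omega\, e^{F(x,y^\circ)-F(x,y^\circ+u)}\big]\ge m^me^{-Cm}.\tag{12}$$

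Choose $N\ge e^{m/16}$ words $s\in\{0,1\}^{m/2}$ at pairwise distance at least $m/8$. Let $D_s\subset A$ be the orthogonal projection onto $E$ of the set of points $(x,y^\circ+u)$ with
$$x\in\Omega,\qquad u_{2k-1}\in\Big[0,\frac1{16m}\Big],\qquad u_{2k}\in\frac{s_k}{4m}+\Big[0,\frac1{16m}\Big].$$
Let $a\in A$ be the projection of $\hat a$. Projection preserves gaps and sends $\hat\mu$ to $\mu\propto e^{-W-\kappa|\theta-a|^2/2}\mathbf 1_A$. Each box has volume $(16m)^{-m}$, so (12) gives
$$\mu(D_s)\ge e^{-Cm}.\tag{13}$$

If $s_k\ne s'_k$, the values of $y_{2k}-y_{2k-1}$ on $D_s$ and on $D_{s'}$ differ by at least $1/(8m)$. These functionals are orthogonal on $E$ and have norm $\sqrt2$. Hence
$$\operatorname{dist}(D_s,D_{s'})\ge2r,\qquad r:=\frac1{64\sqrt m}.\tag{14}$$

Every $\theta\in D_s$ also satisfies
$$g_j(\theta)\ge g_j(a)/8\quad\text{for all }j.\tag{15}$$
Indeed, the bulk gaps of $a$ vanish. The gaps of $\theta$ within $y$ are at least $1/(2m)$, and we compare them with (10). The other two gaps of $\theta$ are at least $1$, while those of $a$ are at most $2\pi$.

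**4) A smooth invariant base potential.** The quadratic $|\theta-a|^2$ does not extend smoothly by reflection across the walls of $A$. We show that regularizing it costs only a factor $e^{Cm}$.

Let $\theta^*$ be the mean of $\mu$. By Lemma 1 and (13), any one of the sets $D_s$ contains a point $\theta'$ with $\kappa|\theta'-\theta^*|^2\le Cm$. Take $R$ from Lemma 3 with $Z=\Gamma a$ and $\eta=2^{-10}$.

The set $\eta a+(1-\eta)A$ is defined in $E$ by the inequalities $g_j\ge\eta g_j(a)$. By (15), it contains $(1-8\eta)\theta+8\eta\theta'$ for every $\theta\in A$. So on $A$, inequality (6) gives
$$0\le\frac\kappa2\big(|\theta-a|^2-R(\theta)\big)\le32\eta\kappa|\theta-\theta'|^2\le\frac\kappa{16}|\theta-\theta^*|^2+Cm .$$
By Lemma 1, the exponential of the right side has $\mu$-expectation at most $e^{Cm}$.

Let $v_0$ be a smooth $\Gamma$-invariant function within $1$ of $\kappa R/2$, with Hessian norm at most $2^{10}\kappa$. Its eigenvalue law $\nu_0$ satisfies $\nu_0\ge e^{-Cm}\mu$ pointwise. Therefore
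$$\nu_0(D_s)\ge e^{-Cm}\quad\text{for all }s.\tag{16}$$

**5) The perturbations.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Apply Lemma 3 with $Z=\Gamma D_s$ and $\eta=1/2$. Let $R_s$ be a smooth approximation with error at most $r^2/8$, and set $\phi_s=\chi(R_s/r^2)$.

Then $\phi_s=1$ on $D_s$, and its support lies within distance $\sqrt3r/2$ of $\Gamma D_s$. By (14) and Lemma 5, these supports are disjoint. Since $R_s\ge0$ has Hessian norm at most $4$, we have $|\nabla R_s|^2\le8R_s$. Consequently $\|\nabla^2\phi_s\|\le C/r^2\le Cm$.

By (16) and the intermediate value theorem, there is $H_s\in[0,Cm]$ with $\int(e^{H_s\phi_s}-1)\,d\nu_0=99$. The function $\psi_s=H_s\phi_s$ has Hessian norm at most $Cm^2\le C\kappa$.

Finally take $\kappa=L/C_2$ for a large absolute constant $C_2$, and take $C_0\ge C_1C_2$. Lemma 6 lifts $v_0$ and the $\psi_s$ to the required class functions, and $N\ge e^{m/16}\ge e^{c\sqrt L}$. ∎

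### A.4 Proof of Theorem 4

**Lemma 4.** *Let $p_0\propto e^{-V_0}$. Let $\psi_1,\dots,\psi_N\ge0$, with $N\ge2$, be smooth functions with disjoint supports and $\int(e^{\psi_s}-1)p_0=99$. Suppose a class contains the targets with potentials $V_0-\sum_{s\in T}\psi_s$ for all subsets $T$. Put $K=\lfloor N/2\rfloor$. For $\varepsilon\le1/10$,*
$$\mathsf Q_\varepsilon\ge0.89N-1,\qquad\mathsf S_\varepsilon\ge K/4,\qquad\mathsf B_\varepsilon\ge K/8 .$$

*Proof.* The probability densities $\gamma_s=(e^{\psi_s}-1)p_0/99$ have disjoint supports. The target indexed by $T$ is
$$p_T=\frac{p_0+99\sum_{s\in T}\gamma_s}{1+99|T|}.$$

*Queries.* Run a successful learner and draw one point from its output. On target $p_{\{s\}}$, this point lies in $\operatorname{supp}\psi_s$ with probability at least $0.89$. With shared randomness, the runs on $V_0-\psi_s$ and $V_0$ agree until a query or the final point enters that support. So the run on $V_0$ visits each support with probability at least $0.89$. It visits at most $\mathsf Q_\varepsilon+1$ of them.

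*Bits.* Arrange $2K$ indices into pairs. A word $\sigma\in\{0,1\}^K$ selects one index from each pair and defines a target $p_\sigma$. Writing $d_H$ for Hamming distance,
$$\mathrm{TV}(p_\sigma,p_\tau)\ge0.99\,d_H(\sigma,\tau)/K .$$
Gilbert–Varshamov gives at least $e^{K/8}$ targets at pairwise distance greater than $1/5$. No measure is within $1/10$ of two of them.

*Samples.* Choose $\sigma$ uniformly, and reveal whether each sample came from $p_0$ or from a given pair. With at most $K/4$ samples, at least $3K/4$ bits of $\sigma$ remain uniform given the observations. Let $p_\tau$ be the member of this family nearest to $\hat p$. Then $\mathbb E\,d_H(\sigma,\tau)\ge3K/8$, so
$$\mathbb E\,\mathrm{TV}(\hat p,p_\sigma)\ge\tfrac12\,\mathbb E\,\mathrm{TV}(p_\tau,p_\sigma)\ge0.99\cdot\tfrac3{16}>\tfrac1{10}.\qquad∎$$

**1) Lower bounds.** Apply Lemma 4 to the functions of Theorem 3. The supports are disjoint, so every potential involved has Hessian norm at most $L$. Increasing $C_0$ and decreasing $c$ absorbs the numerical factors.

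**2) Upper bounds.** Theorem 2(b) bounds $\mathsf B_\varepsilon$. Given $k$ samples, the minimum distance estimator [7] selects $\hat p$ from a finite family $\mathcal N$ with
$$\mathbb E\,\mathrm{TV}(\hat p,p)\le3\min_{p'\in\mathcal N}\mathrm{TV}(p',p)+C\sqrt{\log|\mathcal N|/k}.$$
With an $\varepsilon/12$-net, $k=\lceil e^{C\sqrt L/\varepsilon^2}\rceil$ samples give error at most $\varepsilon/2$. This bounds $\mathsf S_\varepsilon$.

In the query model, generate these samples by Theorem 2(a). If the query count reaches $2/\varepsilon$ times the bound on its expectation, stop and output any member of the net. By Markov's inequality this adds at most $\varepsilon/2$ to the error, which bounds $\mathsf Q_\varepsilon$.

**3) Realization by flows.** Each member $p$ of the net is smooth, positive and invariant. Following Moser's argument, as in [1, 16], set $\rho_t=1-t+tp$ and solve
$$\operatorname{div}(\rho_t\nabla\Phi_t)=1-p,\qquad\int\Phi_t=0 .$$
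This elliptic problem has a unique solution, smooth in space and time. Uniqueness makes $\Phi_t$ conjugation invariant. Since $\partial_t\rho_t+\operatorname{div}(\rho_t\nabla\Phi_t)=0$, its time-one gradient flow sends Haar measure to $p$. ∎

### A.5 Proof of Theorem 5

The Ricci curvature of $SU(n)$ in our metric is $n/2$. The function $\operatorname{Re}\operatorname{tr}U$ has mean zero and is $\sqrt n$-Lipschitz. By concentration, the set
$$\{\|U-I\|_{\rm HS}^2\le n\}=\{\operatorname{Re}\operatorname{tr}U\ge n/2\}$$
has measure at most $e^{-n^2/16}$. A maximal family $U_1,\dots,U_N$ at pairwise Hilbert–Schmidt distance greater than $\sqrt n$ therefore has $N\ge e^{n^2/16}$.

Put $\phi_s(U)=\chi(\|U-U_s\|_{\rm HS}^2/n)$. These functions have disjoint supports. The function $\|U-U_s\|_{\rm HS}^2$ has gradient norm at most $2\sqrt n$ and Hessian norm at most $2$, so $\|\operatorname{Hess}\phi_s\|\le C/n$.

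Each $\phi_s$ equals $1$ on a geodesic ball of radius $\sqrt{n/8}$. The diameter is at most $2\pi\sqrt n$, so Bishop–Gromov comparison gives this ball measure at least $(2\pi\sqrt8)^{-(n^2-1)}$. Hence some $H_s\le Cn^2$ satisfies $\int(e^{H_s\phi_s}-1)=99$. The function $H_s\phi_s$ has Hessian norm at most $Cn\le L$. Lemma 4 with $V_0=0$ completes the proof. ∎

## B Geometric Details for $SU(n)$

The group $\Gamma$ is the affine Weyl group of $SU(n)$. It contains the reflections in the hyperplanes $\theta_j-\theta_k\in2\pi\mathbb Z$, and each of its orbits meets $A$ exactly once [5].

**Lemma 5.** *For $\theta,\theta'\in A$, we have $\operatorname{dist}(\theta,\Gamma\theta')=|\theta-\theta'|$.*

*Proof.* By continuity, assume $\theta$ is interior. A point of $\Gamma\theta'$ outside $A$ is strictly separated from $\theta$ by a wall of $A$. Reflection in that wall brings it closer to $\theta$. A nearest point therefore lies in $A$ and equals $\theta'$. ∎

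**Lemma 6.** *The map $V\mapsto v$ is a bijection from smooth class functions to smooth $\Gamma$-invariant functions on $E$. Moreover, $\sup\|\operatorname{Hess}V\|_{\rm op}=\sup\|\nabla^2v\|_{\rm op}$.*

*Proof.* The first statement is the smooth restriction theorem for polar actions [19], applied to conjugation with the diagonal torus as section. The torus is totally geodesic, so the bound for $v$ is at most the bound for $V$.

Conversely, suppose $\|\nabla^2v\|\le L$. Let $\theta$ be interior to $A$ and let $H$ be traceless Hermitian. Second-order perturbation theory gives the eigenangles along the geodesic $e^{i\operatorname{diag}\theta}e^{itH}$:
$$\theta_j(t)=\theta_j+tH_{jj}+\frac{t^2}2\sum_{k\ne j}|H_{jk}|^2\cot\frac{\theta_j-\theta_k}2+O(t^3).$$
The second derivative of $V$ along this geodesic at $t=0$ is therefore
$$\nabla^2v[\operatorname{diag}H,\operatorname{diag}H]+\sum_{j<k}|H_{jk}|^2(\partial_jv-\partial_kv)\cot\frac{\theta_j-\theta_k}2 .$$
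Let $\delta\in[-\pi,\pi]$ represent $\theta_j-\theta_k$ modulo $2\pi$. By reflection symmetry, $\partial_jv-\partial_kv$ vanishes on a hyperplane at distance $|\delta|/\sqrt2$ from $\theta$. It is $\sqrt2L$-Lipschitz, so $|\partial_jv-\partial_kv|\le L|\delta|$.

Since $|\delta\cot(\delta/2)|\le2$, the second derivative has absolute value at most $L\|H\|_{\rm HS}^2$. Conjugation invariance and continuity extend this bound to all of $SU(n)$. ∎
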